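# THE PRICE OF SYMMETRY IN $L_1$ DENSITY ESTIMATION USING KERNELS

Claude

*Autonomous unpublished manuscript*

Symmetrizing a kernel never increases the mean integrated squared error of a kernel density estimator. We determine how much it can increase the $L_1$ risk. For every density, every nonnegative kernel and every sample size $n$, the factor is at most $C\log(n+1)$. This order is attained even when the best kernel is compared with the best symmetric kernel, and even for densities of bounded variation. For monotone densities on $[0,1]$ bounded by $B$, the worst factor is of order $\log(1+\min(B,n))$, although some symmetric kernel is always optimal up to a universal constant.

*AMS subject classifications.* Primary 62G07; secondary 62C15, 60E15.

*Key words and phrases.* Asymmetric kernel, monotone density, density of bounded variation, $L_1$ risk, nonasymptotic bound, entropy.

## 1. Introduction.

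Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R$. By a kernel we mean any probability density $K$ on $\mathbb R$. We absorb the bandwidth into $K$, so that the kernel estimator and its $L_1$ risk are

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad R_n(f,K)=E\int_{\mathbb R}|\hat f_n-f|. \tag{1.1}$$

Write $\check K(x)=K(-x)$ for the reflection of $K$ and $K^s=(K+\check K)/2$ for its symmetrization. The best risks attainable without and with symmetry are

$$A_n(f)=\inf_KR_n(f,K),\qquad S_n(f)=\inf_{K=\check K}R_n(f,K). \tag{1.2}$$

In $L_2$, symmetry costs nothing. Passing from $K$ to $K^s$ replaces the Fourier transform of $K$ by its real part, which increases neither the integrated variance nor the integrated squared bias. See Cline (1988), who characterized the $L_2$ admissible kernels.

Less is known in $L_1$. Devroye and Penrod (1984) obtained asymptotic lower bounds for symmetric kernels. Devroye (1988) treated kernels varying with $n$, and Devroye (1989) gave a lower bound of order $n^{-1/2}$ for all kernels and densities. The closest work is Datta (1992). He considered the class $M_B$ of nonincreasing densities on $[0,1]$ bounded by $B$, and the class $V_B$ of densities on $[0,1]$ whose total variation on $[0,1]$ is at most $B$. He showed that one-sided kernels attain the rate $n^{-1/3}$ on both classes. In his Remarks 1 and 2 he compared them with symmetric kernels in the light of Cline's result. That comparison is between upper bounds on the maximum risk over a class, and the bounds differ only in their constants.

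In this paper we ask for the $L_1$ counterpart of the $L_2$ inequality itself: *how much can be lost, at an individual density, by insisting on a symmetric kernel?* We know of no earlier result on this question. In Section 2 we prove that

$$R_n(f,K^s)\le C\log(n+1)\,R_n(f,K)\quad\text{for all } f,\ K \text{ and } n, \tag{1.3}$$

with a universal constant $C$. There is no smoothness, boundedness or tail condition on $f$ or $K$.

In Section 3 we show that, up to universal constants,

$$\sup_{f\in M_B}\sup_K\frac{R_n(f,K^s)}{R_n(f,K)}\asymp\log\bigl(1+\min(B,n)\bigr). \tag{1.4}$$

Thus (1.3) is sharp. For monotone densities, however, the loss can be avoided by choosing a different symmetric kernel, since $S_n(f)\le CA_n(f)$.

In Section 4 we show that in general it cannot be avoided. For every large $n$ there is a density on $[0,1]$ at which a one-sided kernel has risk $O(1/\log n)$, while every symmetric kernel has risk at least a universal constant. Moreover, as $n\to\infty$,

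$$\sup_{f\in V_B}\frac{S_n(f)}{A_n(f)}\asymp\begin{cases}1,&B<2,\\ \log n,&B>2.\end{cases} \tag{1.5}$$

The logarithmic loss also occurs infinitely often at a single absolutely continuous density.

Two ideas are borrowed from other subjects. The upper bound adapts the principle that the entropy increments of a random walk control the distance between its law and the translates of that law [Erschler and Karlsson (1990); Benjamini, Duminil-Copin, Kozma and Yadin (2015)]. Entropies need not be finite here, so we truncate them. The construction in Section 4 uses the lattice points of a high-dimensional simplex, a known source of sets with few sums and many differences [Hennecart, Robert and Yudin (1999); Gyarmati, Hennecart and Ruzsa (2007)].

## 2. Bounds for arbitrary densities.

Let $\|\cdot\|$ denote the $L_1$ norm of a function or the total variation norm of a measure. Let $\tau_u$ denote translation by $u$, so that $\tau_uf(x)=f(x-u)$, and let $|A|$ denote the Lebesgue measure of a set $A$. The bias and the variation are

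$$b(f,K)=\|K*f-f\|,\qquad v_n(f,K)=E\|\hat f_n-K*f\|.$$

By the Jensen and triangle inequalities, $b\le R_n$, $v_n\le2R_n$ and $R_n\le b+v_n$. For any interval $I$, the Cauchy–Schwarz inequality gives, as in Lemma 2 of Datta (1992),

$$E\int_I|\hat f_n-K*f|\le\Bigl(\frac{|I|}{n}\int K^2\Bigr)^{1/2}. \tag{2.1}$$

**THEOREM 1.** *For all $f$, $K$ and $n$,*

$$R_n(f,\check K)\le4500\log(n+1)\,R_n(f,K).$$

*The same bound holds for $R_n(f,K^s)$. Consequently, $S_n(f)\le4500\log(n+1)A_n(f)$.*

We need five lemmas. The first two use the Marcinkiewicz–Zygmund inequality

$$E\Bigl(\sum|Z_i|^2\Bigr)^{1/2}\le4E\Bigl|\sum Z_i\Bigr| \tag{2.2}$$

for independent, centered, complex random variables. (Khintchine's inequality contributes a factor $\sqrt3$ and symmetrization a factor 2.) Lemma 1 is due to Devroye (1989), apart from the constant. We include a short proof.

**LEMMA 1.** $R_n(f,K)\ge1/(32\sqrt n)$.

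**PROOF.** We may assume that $R_n\le1/4$. Let $\varphi$, $\varphi_K$ and $\varphi_n$ be the characteristic functions of $f$, $K$ and the empirical measure. Choose $\theta$ with $|\varphi(\theta)|=1/2$. Then $|\varphi_K(\theta)-1|/2\le b\le1/4$, so $|\varphi_K(\theta)|\ge1/2$. Since $|e^{i\theta X_j}-\varphi(\theta)|\ge1/2$, (2.2) gives

$$2R_n\ge v_n\ge|\varphi_K(\theta)|\,E|\varphi_n(\theta)-\varphi(\theta)|\ge\frac1{16\sqrt n}.\qquad\square$$

For $k,t,s\ge0$, with the convention $0/0=0$, put

$$\psi_t(k)=\frac{k^2}{k+nt},\qquad W_K(t)=\int\psi_t(K(u))\,du,\qquad \omega_K(s)=\inf_{t\ge0}\{t+sW_K(t)\},$$

and define

$$\Omega(f,K)=\int\omega_K(f(x))\,dx,\qquad\Gamma(f,K)=\iint K(u)\bigl(f(x-u)-2f(x)\bigr)_+\,du\,dx.$$

Note that $\Omega(f,\check K)=\Omega(f,K)$. The next lemma compares the variation with this reflection invariant quantity. Its pointwise moment estimates are of a classical type [see Klass (1980)].

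**LEMMA 2.** $\Omega(f,K)\le80R_n(f,K)$ *and* $v_n(f,K)\le6\Omega(f,K)+3\Gamma(f,K)$.

**PROOF.** Fix $x$ with $K*f(x)<\infty$. Put $Y_i=K(x-X_i)$ and

$$e(x)=E|\hat f_n(x)-K*f(x)|,\qquad t(x)=4e(x)+n^{-1/2}K*f(x).$$

By (2.2) and the triangle inequality, $E(\sum Y_i^2)^{1/2}\le nt(x)$. The variable $Z=(\sum_{i\ge2}Y_i^2)^{1/2}$ is independent of $Y_1$, and $EZ\le nt(x)$. Hence, by Jensen's inequality,

$$nt(x)\ge nE\frac{Y_1^2}{(\sum Y_i^2)^{1/2}}\ge nE\frac{Y_1^2}{Y_1+Z}\ge nE\psi_{t(x)}(Y_1).$$

Integrating over $x$ gives

$$\int t\ge\iint\psi_{t(y+u)}(K(u))f(y)\,dy\,du.$$

Let $t^*$ and $f^*$ be the nonincreasing rearrangements of $t$ and $f$ on $(0,\infty)$. For fixed $k$, the function $t\mapsto k-\psi_t(k)$ is continuous, nondecreasing and zero at 0. Therefore the Hardy–Littlewood inequality $\int gf\le\int g^*f^*$ yields, for every $u$,

$$\int\psi_{t(y+u)}(k)f(y)\,dy\ge\int_0^\infty\psi_{t^*(z)}(k)f^*(z)\,dz.$$

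Taking $k=K(u)$ and integrating over $u$, we obtain

$$2\int t\ge\int_0^\infty\{t^*+f^*W_K(t^*)\}\ge\int_0^\infty\omega_K(f^*)=\Omega(f,K).$$

By Lemma 1, $\int t=4v_n+n^{-1/2}\le40R_n$. This proves the first assertion.

For the second, let $t\ge0$ be arbitrary. Split $Y_i$ into $\psi_t(Y_i)$ and $Y_i-\psi_t(Y_i)$. The square of the latter is at most $nt\psi_t(Y_i)$, so

$$e(x)\le2E\psi_t(Y_1)+\{tE\psi_t(Y_1)\}^{1/2}\le3\{t+E\psi_t(Y_1)\}.$$

Since $\psi_t(k)\le k$,

$$E\psi_t(Y_1)\le2f(x)W_K(t)+\int K(u)\bigl(f(x-u)-2f(x)\bigr)_+\,du.$$

Now minimize over $t$ and integrate over $x$. $\square$

We record a consequence of the definitions for later use. Suppose that $K$ gives mass at least $1/2$ to $[-h,h]$. Since $\psi_t$ is convex and increasing,

$$W_K(t)\ge\frac1{2(1+4nht)},\qquad\omega_K(s)\ge\min\Bigl\{\frac s4,\Bigl(\frac s{4nh}\Bigr)^{1/2}\Bigr\}. \tag{2.3}$$

The second bound follows from the first on treating $4nht\le1$ and $4nht>1$ separately.

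For a nonnegative integrable function $p$ and $s>0$, let

$$m_p(s)=\int\min(p,s),\qquad T_p(s)=\int(p-s)_+.$$

Both are monotone in $p$. By Jensen's inequality, convolution with a probability measure can only increase $m_p(s)$ and decrease $T_p(s)$. For two densities $p$ and $q$, the values of either functional differ by at most $\|p-q\|/2$.

In the next three lemmas, $\varepsilon=R_n(f,K)$. We first show that a small risk confines most of $f$ to a range of heights which is polynomial in $n$.

**LEMMA 3.** *There are $0<\lambda<\Lambda$ such that $\ell=\log(\Lambda/\lambda)\le8\log(n+1)$ and*

$$m_f(\lambda)\le3\varepsilon,\qquad T_f(\Lambda)\le\varepsilon,\qquad T_K(\Lambda)\le3\varepsilon/2.$$

**PROOF.** Let $\kappa\in(0,\infty)$ be a median of $K(U)$, where $U$ has density $K$. Put $\Lambda=2n\kappa$ and $\lambda=\varepsilon\kappa/(4n)$. By Lemma 1,

$$\Lambda/\lambda=8n^2/\varepsilon\le256n^{5/2}\le(n+1)^8.$$

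The function $K_1=K1_{\{K>\kappa\}}$ has integral at most $1/2$. Hence

$$K*f\le\kappa+K_1*f\le2\kappa+K_1*(f-2\kappa)_+.$$

It follows that $T_f(2\kappa)\le T_{K*f}(2\kappa)+\varepsilon/2\le T_f(2\kappa)/2+\varepsilon/2$. Thus $T_f(\Lambda)\le T_f(2\kappa)\le\varepsilon$.

Next, $(\hat f_n(x)-2\kappa)_+\ge n^{-1}\sum_i(K(x-X_i)-\Lambda)_+$. Therefore

$$T_K(\Lambda)\le ET_{\hat f_n}(2\kappa)\le3\varepsilon/2.$$

Finally, let $K_2=K1_{\{K\ge\kappa\}}$ and $A=\{f>\kappa/(2n)\}$. Then $\int K_2\ge1/2$ and $|A|\le2n/\kappa$. For $x\notin A$, the sum $n^{-1}\sum K_2(x-X_i)$ is either zero or at least $2f(x)$. In both cases it is at most $2(\hat f_n(x)-f(x))_+$. Taking expectations and integrating gives $\int_{A^c}K_2*f\le\varepsilon$. Hence

$$\tfrac12m_f(\lambda)\le\int K_2*\min(f,\lambda)\le\lambda|A|+\varepsilon\le3\varepsilon/2.\qquad\square$$

For $y,z\ge0$ and $s>0$, define

$$\beta_s(y,z)=(z-s)_+-(y-s)_+-1_{\{y>s\}}(z-y).$$

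This is nonnegative, and it equals $|z-s|$ when $s$ lies strictly between $y$ and $z$.

**LEMMA 4.** $\Gamma(f,\check K)\le(\ell+4)\varepsilon$.

**PROOF.** For every $s>0$,

$$\iint K(u)\beta_s(f(x),f(x-u))\,du\,dx=\int_{\{f>s\}}(f-K*f)\le\varepsilon/2.$$

Since $\beta_s(y,z)\ge s/2$ for $2z<s<y$, we have

$$(y-2z)_+\le2\int_\lambda^\Lambda\beta_s(y,z)\frac{ds}s+\min(y,\lambda)+(y-\Lambda)_+.$$

Take $y=f(x)$ and $z=f(x-u)$, and integrate against $K(u)\,du\,dx$. After a change of variables, the left-hand side is $\Gamma(f,\check K)$. By Lemma 3, the right-hand side is at most $\ell\varepsilon+4\varepsilon$. $\square$

The main step is the bound on the bias.

**LEMMA 5.** $b(f,\check K)\le(161+430\ell)\varepsilon$.

**PROOF.** Since $b\le2$, we may assume that $\varepsilon\le1/72$. Put $J=\lfloor1/(4\varepsilon)\rfloor$. Let $P=(\delta_0+K)/2$, and write its $j$th convolution power as $P^j=2^{-j}\delta_0+p_j$, where $p_j$ is a function. Define

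$$a_j=\int\|P^j-\tau_uP^j\|^2K(u)\,du,\qquad\sigma=\sum_{j=0}^Ja_j.$$

The sequence $a_j$ is nonincreasing and bounded by 4. We shall show that

$$\sigma\le32+86\ell. \tag{2.4}$$

Let $q_j=P*p_j$. Then $q_j\le p_{j+1}$, so $m_{p_j}\le m_{q_j}\le m_{p_{j+1}}\le1$. The numbers

$$\Delta_j=\int_\lambda^\Lambda\{m_{q_j}(s)-m_{p_j}(s)\}\frac{ds}s$$

are therefore nonnegative, and $\sum_j\Delta_j\le\ell$. Also,

$$m_{q_j}(s)-m_{p_j}(s)=T_{p_j}(s)-T_{q_j}(s)=\iint\beta_s(q_j(x),p_j(x-u))\,P(du)\,dx.$$

Let $\chi(y)=\min(y,\Lambda)-\min(y,\lambda)$. The points of $[\lambda,\Lambda]$ between $y$ and $z$ form an interval of length $|\chi(y)-\chi(z)|$. Hence

$$\int_\lambda^\Lambda\beta_s(y,z)\frac{ds}s\ge\frac{(\chi(y)-\chi(z))^2}{2(y+z)}.$$

As $\int(q_j+\tau_up_j)\le2$, the Cauchy–Schwarz inequality gives

$$\int\|\chi(q_j)-\tau_u\chi(p_j)\|^2P(du)\le4\Delta_j.$$

Half of the mass of $P$ is at $u=0$. So the triangle inequality yields

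$$\int\|\chi(p_j)-\tau_u\chi(p_j)\|^2K(u)\,du\le16\Delta_j. \tag{2.5}$$

It remains to control the part removed by $\chi$. The measure $r_j=P^j-\chi(p_j)$ is nonnegative, with mass $2^{-j}+T_{p_j}(\Lambda)+m_{p_j}(\lambda)$. Since $p_j$ is the convolution of $K$ with a nonnegative measure of mass at most 1, we have $T_{p_j}(\Lambda)\le T_K(\Lambda)\le3\varepsilon/2$. Since $\|P^j*f-f\|\le j\varepsilon/2$, we also have

$$m_{p_j}(\lambda)\le m_{p_j*f}(\lambda)\le m_{P^j*f}(\lambda)\le3\varepsilon+j\varepsilon/4.$$

Thus, for $3\le j\le J$,

$$\|r_j\|\le\tfrac18+\tfrac92\varepsilon+\tfrac1{16}\le\tfrac14.$$

For these $j$, the identity $P^{2j}=\chi(p_j)*P^j+r_j*P^j$ gives

$$\|P^{2j}-\tau_uP^{2j}\|\le\|\chi(p_j)-\tau_u\chi(p_j)\|+\tfrac14\|P^j-\tau_uP^j\|.$$

By (2.5), $a_{2j}\le32\Delta_j+a_j/8$. Therefore

$$\sigma\le2\sum_{j=0}^Ja_{2j}\le24+64\ell+\sigma/4,$$

which proves (2.4).

Now consider the signed measure

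$$D=2\delta_0-K-\check K=\int(\delta_0-\delta_u)*(\delta_0-\delta_{-u})\,K(u)\,du.$$

Convolving each of the two factors with $P^j$ shows that $\|D*P^{2j}\|\le a_j$. Hence also $\|D*P^{2j+1}\|\le a_j$. We apply $D$ to the identity

$$f=P^{2J}*f+\sum_{i=0}^{2J-1}P^i*(f-P*f)$$

and use $\|f-P*f\|\le\varepsilon/2$. This gives

$$\|D*f\|\le a_J+\varepsilon\sigma\le\frac\sigma{J+1}+\varepsilon\sigma\le5\varepsilon\sigma.$$

Since $b(f,\check K)\le b(f,K)+\|D*f\|$, the lemma follows from (2.4). $\square$

**PROOF OF THEOREM 1.** By Lemmas 2, 4 and 5,

$$R_n(f,\check K)\le b(f,\check K)+6\Omega(f,K)+3\Gamma(f,\check K)\le(653+433\ell)\varepsilon.$$

Now use $\ell\le8\log(n+1)$. The bound for $K^s$ follows because the risk is convex in the kernel. $\square$

We close the section with two remarks on the scope of the theorem.

**REMARK 1.** The proof does not use the order structure of the line. Theorem 1 holds in every dimension, with the same constant.

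**REMARK 2.** Nonnegativity of $K$ is essential. Let $\nu$ and $H$ be the convolutions, over $t=4^{-1},\dots,4^{-d}$, of the measures $(4\delta_0+2\delta_t+\delta_{2t})/7$ and $(2\delta_0-\delta_t)/3$, respectively. Let $f$ be the convolution of $\nu$ with the uniform density on $[0,4^{-d}]$. Uniqueness of expansions in base 4 gives

$$\|H*f\|=(3/7)^d,\qquad\|\check H*f\|=(5/7)^d.$$

Let $G$ be uniform on $[-12^{-d},12^{-d}]$, so that $\|G*f-f\|\le3^{-d}$. Put $K=G*((1+3^{-d})\delta_0-H)$. Then $\int K=1$ and $\int|K|\le3$. For $n=108^d$, (2.1) gives $R_n(f,K)=O((3/7)^d)$, whereas $b(f,K^s)\ge\frac12(5/7)^d-O((3/7)^d)$. Thus symmetrizing a signed kernel can cost a factor larger than $n^{1/10}$.

## 3. Bounds for the monotone class.

Let $F$ be the distribution function of $f$. Let $U$ have density $K$, with positive and negative parts $U^+$ and $U^-$. The distribution function of $K*f$ is $t\mapsto EF(t-U)$, and it is within $b/2$ of $F$, where $b=b(f,K)$. Hence, for any density $f$ on $[0,\infty)$ and any $t>0$,

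$$EF(U^-)\le\frac b2,\qquad E\{F(t)-F(t-U^+)\}\le\frac b2+E\{F(t+U^-)-F(t)\}. \tag{3.1}$$

**LEMMA 6.** *Let $f$ be a nonincreasing density on $[0,\infty)$. Then*

$$E\{F(t)-F(t-U^+)\}\le b(f,K)\quad\text{for all }t>0. \tag{3.2}$$

*Moreover, for every kernel $L$,*

$$R_n(f,L)\le5\int F(|u|)L(u)\,du+6\Omega(f,L). \tag{3.3}$$

**PROOF.** Since $F(t+u)-F(t)\le F(u)$ for $u\ge0$, (3.2) follows from (3.1). Next, $\|f-\tau_uf\|=2F(|u|)$. Thus $b(f,L)$ and $2\Gamma(f,L)$ are both at most $2\int F(|u|)L(u)\,du$, and (3.3) follows from Lemma 2. $\square$

**THEOREM 2.** *There are universal constants $c,C>0$ such that, for all $B\ge1$ and all $n$,*

$$c\log(1+\min(B,n))\le\sup_{f\in M_B}\sup_K\frac{R_n(f,K^s)}{R_n(f,K)}\le C\log(1+\min(B,n)).$$

*The lower bound is attained with a kernel vanishing on $(-\infty,0)$.*

**PROOF.** Let $f\in M_B$ and $r(s)=|\{f>s\}|\le1$. Then $F(u)=\int_0^B\min(u,r(s))\,ds$ for $u\ge0$. By (3.2) with $t=r(s)$,

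$$E\min(U^+,r(s))\le b/s.$$

Also $1\le1/2+Br(1/2)$, so $r(s)\le2Br(1/2)$ for every $s$. Hence

$$E\min(U^+,r(s))\le2B\,E\min(U^+,r(1/2))\le4Bb.$$

Use the second bound for $s\le1/(4B)$ and the first for larger $s$. Together with (3.1), this gives

$$EF(|U|)\le\{3/2+2\log(2B)\}\,b.$$

Now (3.3) with $L=\check K$ and Lemma 2 show that $R_n(f,\check K)\le C\log(1+B)R_n(f,K)$. Convexity and Theorem 1 complete the upper bound.

For the lower bound, let $N=\lfloor\min(B,\sqrt n)\rfloor$ and $c_k=\binom{2k}k4^{-k}$. The $c_k$ are decreasing, and

$$\sum_{k\ge0}c_kz^k=(1-z)^{-1/2},\qquad\tfrac12(k+1)^{-1/2}\le c_k\le(k+1)^{-1/2}.$$

Put $\gamma=\sum_{k<N}c_k$, so that $1\le\gamma\le2\sqrt N$. Let $\xi$, $G$ and $V$ be independent, with $V$ uniform on $[0,1]$ and with $\xi$ and $G$ integer valued, where

$$\Pr(\xi=k)=c_k/\gamma\quad(0\le k<N),\qquad \Pr(G>k)=c_k\quad(k\ge0).$$

The law of $G$ is that of Sibuya (1979), and $1-Ez^G=(1-z)^{1/2}$. Let $f$ be the density of $(\xi+V)/N$ and $K$ the density of $(G+V)/N$. Then $f\in M_B$ and $K\le N$.

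Multiplying generating functions shows that $\Pr(\xi=k)-\Pr(\xi+G=k)$ equals $1/\gamma$ for $k=0$ and vanishes for $0<k<N$. It is nonpositive for $k\ge N$. The two laws are therefore at distance $2/\gamma$, and

$$b(f,K)\le2/\gamma+2F(1/N)=4/\gamma.$$

By (2.1) and $n\ge N^2$,

$$R_n(f,K)=2E\int_0^1(f-\hat f_n)_+\le b(f,K)+(N/n)^{1/2}\le6/\gamma.$$

On the other hand, $K^s*f$ gives the negative half-line mass at least $\Pr(G>\xi)/2$. Hence

$$R_n(f,K^s)\ge\Pr(G>\xi)=\frac1\gamma\sum_{k<N}c_k^2\ge\frac{\log(N+1)}{4\gamma}.$$

The ratio of the risks is at least $\log(N+1)/24$, and $3\log(N+1)\ge\log(1+\min(B,n))$. $\square$

Next we show that a suitable symmetric kernel avoids this loss. The density need not be bounded or compactly supported.

**THEOREM 3.** *Let $L_h$ be the uniform kernel on $[-h,h]$. For every nonincreasing density $f$ on $[0,\infty)$ and every $n$,*

$$S_n(f)\le\inf_hR_n(f,L_h)\le1940\,A_n(f).$$

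**PROOF.** Given $K$, let $h$ be a median of $|U|$. One of the events $U\le-h$ and $U\ge h$ has probability at least $1/4$. Using (3.1) in the first case and (3.2) with $t=h$ in the second, we get $F(h)\le4b(f,K)$. By (2.3),

$$W_{L_h}(t)=(1+2nht)^{-1}\le4W_K(t).$$

Thus $\Omega(f,L_h)\le4\Omega(f,K)\le320R_n(f,K)$. Now apply (3.3). $\square$

**REMARK 3.** Datta's kernels for the monotone class vanish on $(0,\infty)$. For these, $EF(|U|)\le b/2$ by (3.1), so symmetrization costs only a universal constant by (3.3). The logarithm in Theorem 2 comes from kernels with mass on the other side.

## 4. Bounds for the bounded variation class.

We now construct densities at which all symmetric kernels lose the factor $\log n$. Each has two components. A smooth component forces the kernel to spread its mass. A rough component is nearly invariant under a certain random shift to the left, but every shift to the right beyond a small distance moves at least half of its mass off its support.

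**LEMMA 7.** *Let $d\ge2$ and $N=256^d$. There are probability measures $Q$ on $\{1,\dots,N\}$ and $\nu$ on $\{0,\dots,(d-1)N\}$ with the following properties.*

(a) $\|Q*\nu-\nu\|\le2/d$.

(b) *Every atom of the convolution power $Q^4$ has mass at most $3/(2d^4)$.*

(c) *If $Z$ has law $\nu$, then $\Pr(Z-m\in\operatorname{supp}\nu)\le1/2$ for every integer $m\ge1$.*

**PROOF.** The number of $v\in\mathbb Z^{2d}$ with $\sum|v_i|\le4d$ is at most $2^{2d}\binom{6d}{2d}<N$. Choose $k_1,\dots,k_{2d}$ independently and uniformly from $\{1,\dots,N\}$, and put $\phi(v)=\sum k_iv_i$. For each $v\ne0$, $\Pr(\phi(v)=0)\le1/N$. We can therefore fix the $k_i$ so that

$$\phi(v)\ne0\quad\text{whenever}\quad0<\sum|v_i|\le4d. \tag{4.1}$$

Let $Q$ be uniform on the $k_i$, and let $\nu=d^{-1}\sum_{j=0}^{d-1}Q^j$. Property (a) follows by telescoping. By (4.1), a sum of four of the $k_i$ determines its terms up to order. So the atoms of $Q^4$ have mass at most $4!/(2d)^4$, which is (b).

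For (c), let $\mathcal S$ be the set of nonnegative vectors in $\mathbb Z^{2d}$ with coordinate sum less than $d$. Then $\operatorname{supp}\nu=\phi(\mathcal S)$. We can write $Z=\phi(\xi)$, where $\xi\in\mathcal S$ has exchangeable coordinates, so that $E\xi_i\le1/2$. By (4.1), all pairs $x,y\in\mathcal S$ with $\phi(x)-\phi(y)=m$ have the same difference $v=x-y$. If such a pair exists, then $\phi(v)>0$, so $v_i\ge1$ for some $i$. The event in (c) then implies $\xi_i\ge1$, which has probability at most $1/2$. $\square$

Let $\mathcal D$ be the class of twice continuously differentiable densities with compact support in $(0,1)$. Fix $\rho\in\mathcal D$ once and for all. Given $f_0\in\mathcal D$, choose $x_0<1$ to the right of its support. For large $n$ and $n^{-3/8}\le\alpha\le1/2$, put

$$d=\Bigl\lfloor\frac{\log n}{200}\Bigr\rfloor,\qquad N=256^d\le n^{1/30},\qquad w=\frac1{n\alpha^2d}.$$

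Note that

$$dNw\le n^{-13/60}. \tag{4.2}$$

Let $g$ be the density of $x_0-w(Z+Y)$, where $Z$ and $Y$ are independent with laws $\nu$ and $\rho$. It vanishes outside $[x_0-dNw,x_0]$. For large $n$ this interval lies to the right of the support of $f_0$, and

$$f=(1-\alpha)f_0+\alpha g\in\mathcal D. \tag{4.3}$$

**LEMMA 8.** *Let $C_0=12+\|\rho'\|$. For $n$ large enough, depending on $f_0$, the density* (4.3) *satisfies $S_n(f)\ge\alpha/640$. Moreover, there are kernels $K_1$ and $K_2$, with $K_1$ vanishing on $(0,\infty)$, such that*

$$R_n(f,K_1)\le\frac{C_0\alpha}d+5Nw\|f_0'\|,\qquad R_n(f,K_2)\le\frac{C_0\alpha}d+(5dNw)^2\|f_0''\|.$$

**PROOF.** Let $L$ be a symmetric kernel. Suppose first that it gives mass at least $1/4$ to $[w,\infty)$. Let $u\ge w$ and $X=x_0-w(Z+Y)$. Then $f_0(X+u)=0$. Also, $g(X+u)>0$ requires

$$Z+\lfloor Y-u/w\rfloor\in\operatorname{supp}\nu.$$

The integer $\lfloor Y-u/w\rfloor$ is negative and independent of $Z$. So Lemma 7(c) gives $\Pr(f(X+u)=0)\ge1/2$. Thus $L*f$ gives mass at least $\alpha/8$ to $\{f=0\}$, and $R_n(f,L)\ge\alpha/4$.

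Otherwise, by symmetry, $L$ gives mass at least $1/2$ to $[-w,w]$. By Lemma 2, (2.3) and $f\ge f_0/2$,

$$80R_n(f,L)\ge\alpha\int\min\bigl\{f_0/4,\,(df_0/8)^{1/2}\bigr\}.$$

The integral tends to $1/4$ as $d\to\infty$, so it exceeds $1/8$ for large $n$. This proves the lower bound.

Let $K_1$ be the density of $-w(Z'+V/d)$, where $Z'$ has law $Q^4$ and $V$ is independent of it and uniform on $[0,1]$. It is supported in $[-5Nw,0]$. Denote its mean by $-\mu$, and put

$$K_2=(1-1/d)K_1+d^{-1}\tau_{d\mu}K_1.$$

Then $K_2$ has mean zero and is supported in $[-5dNw,5dNw]$.

By Lemma 7(b), both kernels are bounded by $3/(2d^3w)=3n\alpha^2/(2d^2)$. By (4.2), both estimators vanish outside $[-1/2,3/2]$ for large $n$. Hence (2.1) gives $v_n(f,K_i)\le\sqrt3\,\alpha/d$.

By Lemma 7(a), $\|K_1*g-g\|\le(8+\|\rho'\|)/d$. Replacing $K_1$ by $K_2$ adds at most $2/d$. Finally, Taylor's formula gives

$$\|K_1*f_0-f_0\|\le5Nw\|f_0'\|,\qquad\|K_2*f_0-f_0\|\le(5dNw)^2\|f_0''\|.$$

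Combining these bounds with (4.3) completes the proof. $\square$

**THEOREM 4.** *There is a universal constant $C$ with the following property. For every large $n$, there are a density $f$ on $[0,1]$ and a kernel $K$ vanishing on $(0,\infty)$ such that*

$$R_n(f,K)\le\frac C{\log n},\qquad S_n(f)\ge\frac1{1280}.$$

**PROOF.** Apply Lemma 8 with $f_0=\rho$ and $\alpha=1/2$, and note that $Nw=4N/(nd)=o(1/d)$. $\square$

A smaller $\alpha$ keeps the total variation bounded.

**THEOREM 5.** *There is a universal constant $c>0$ such that, for every $B>2$ and all $n\ge n_0(B)$,*

$$c\log n\le\sup_{f\in V_B}\frac{S_n(f)}{A_n(f)}\le4500\log(n+1).$$

*For $0<B<2$, the supremum is bounded by a constant depending only on $B$.*

**PROOF.** The upper bound is Theorem 1. Take any $f_0\in\mathcal D$ and $\alpha=n^{-3/8}$. By (4.2), $(dNw)^2\le n^{-13/30}=o(\alpha/d)$. So Lemma 8 gives $A_n(f)\le2C_0\alpha/d$ for large $n$. Hence, with a universal $c>0$,

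$$S_n(f)>c\,A_n(f)\log n,\qquad\|f'-f_0'\|\le\alpha\|f_0'\|+dn^{-1/8}\|\rho'\|\to0. \tag{4.4}$$

If $B>2$, choose $f_0$ unimodal with maximum less than $B/2$. Then $\|f_0'\|<B$, so $f\in V_B$ for large $n$. This proves the first assertion.

Now let $B<2$ and $f\in V_B$. Put $\eta=(2-B)/4$ and $a=\eta/8$. Since $f\le3$, the set $\{f\ge1-\eta\}$ has measure at least $\eta/3$. It therefore contains a point $z\in[a,1-a]$. For $0\le x\le z\le y\le1$,

$$f(x)+f(y)\ge2f(z)-B\ge2\eta.$$

Replacing $f(x)$ by $f(1-x)$ if necessary, we may thus assume that $f\ge\eta$ on $[0,a]$. For any kernel $K$, (3.1) with $t=a$ gives

$$\eta E\min(U^-,a)\le\frac b2,\qquad\eta E\min(U^+,a)\le\frac b2+\frac3aE\min(U^-,a).$$

Hence $b\ge c_B\min(h,a)$, where $h$ is a median of $|U|$ and $c_B>0$ depends only on $B$. By Lemma 2, (2.3) and $f\le3$,

$$80R_n(f,K)\ge\min\{1/4,(12nh)^{-1/2}\}.$$

Using the first bound when $h\ge n^{-1/3}$ and the second otherwise, we get $A_n(f)\ge c_B'n^{-1/3}$.

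The matching upper bound is as in Theorem 3 of Datta (1992). The total variation of $f$ on $\mathbb R$ is at most 8, so (2.1) gives $R_n(f,L_h)\le8h+(3/(2nh))^{1/2}$ for $h\le1$. Taking $h=n^{-1/3}$ yields $S_n(f)\le10n^{-1/3}$. $\square$

The densities used so far depend on $n$. This can be avoided. Let $\mathcal A$ be the class of absolutely continuous densities on $[0,1]$ vanishing at both endpoints, with the complete metric $\|f'-g'\|$.

**COROLLARY 1.** *For all $f$ in a dense $G_\delta$ subset of $\mathcal A$,*

$$0<c\le\limsup_{n\to\infty}\frac{S_n(f)}{A_n(f)\log n}\le4500.$$

*In particular, every $V_B$ with $B>2$ contains such a density.*

**PROOF.** Maximal coupling of the observations gives $|R_n(f,K)-R_n(g,K)|\le2\|f-g\|$ for all $K$. So $A_n$ and $S_n$ are continuous on $\mathcal A$, and the sets

$$O_m=\{f\in\mathcal A:\ S_n(f)>cA_n(f)\log n\text{ for some }n\ge m\}$$

are open. By rescaling and mollification, $\mathcal D$ is dense in $\mathcal A$. Hence each $O_m$ is dense by (4.4). Baire's theorem and Theorem 1 give the first assertion. For $B>2$, the set $\{f\in\mathcal A:\|f'\|<B\}$ is nonempty and open, which gives the second. $\square$

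**REMARK 4.** The infima in (1.2) allow the shape of the kernel, as well as its scale, to depend on $f$ and $n$. The kernels of Lemma 8 use this freedom. In $L_2$ the same freedom gives an asymmetric kernel no advantage at all.

**REMARK 5.** We have not optimized the constants, and Theorem 5 leaves the case $B=2$ open. The lower bounds of this section concern nonnegative symmetric kernels. We make no claim about competitors that take negative values.
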